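# Upper bounds on algebraic connectivity via simplices and polygons

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghosh and Boyd bound the algebraic connectivity of a family of graphs by maximizing it over the convex hull of the family. They reduce this problem by symmetry and apply the reduction to four families. We give a short proof of these results from Rayleigh's inequality. Each of the four bounds follows from placing the nodes on a segment, a regular simplex, a regular polygon, or a combination of the last two. An explicit weighting then shows that the bound is the exact maximum over the hull. This replaces the classification of invariant matrices, the block diagonalizations and the linear programs of the original proof. Two of the published values are valid bounds but are not always the exact maximum, and we give the exact values.

## 1. Introduction

Fix $n\ge 2$ nodes. A *weighting* $w$ assigns a number $w_{ij}\ge 0$ to each unordered pair of distinct nodes. Its Laplacian is the symmetric matrix with off-diagonal entries $-w_{ij}$ and zero row sums. We write $\lambda_2(w)$ for the second smallest eigenvalue of this matrix, the *algebraic connectivity*. A simple graph is a weighting with values in $\{0,1\}$. The Laplacian is a one-to-one linear function of $w$, so we can take convex hulls of weightings in place of Laplacians.

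For a nonempty family $\mathcal G$ of graphs on these nodes, let

$$\lambda^\star=\max\{\lambda_2(w)\mid w\in\mathcal G\},\qquad \bar\lambda=\sup\{\lambda_2(w)\mid w\in\mathbf{Co}\,\mathcal G\},$$

where $\mathbf{Co}$ is the convex hull. The main result of Ghosh and Boyd [4] is a general statement together with four applications. The general statement is that, for any group $\Gamma$ of node permutations that preserves $\mathcal G$,

$$\lambda^\star\le\bar\lambda=\sup\{\lambda_2(w)\mid w\in\mathbf{Co}\,\mathcal G,\ w\text{ is invariant under }\Gamma\}.\tag{1}$$

We prove (1), and we prove the applications in the following form. Here $m$ and $m_{\rm c}$ are nonnegative integers, and $u_+=\max\{u,0\}$.

- *Degrees.* Let $\mathcal G$ be closed under relabelling, and let $M$ be the largest number of edges in a member. Suppose that in each member the $r$ largest degrees sum to at most $D_r$, where $1\le r\le n$. Then
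$$\bar\lambda=\frac{2M}{n-1}\le\frac{nD_r}{r(n-1)}.\tag{2}$$

- *Small cut.* Split the nodes into two sets of sizes $n_1,n_2\ge1$. Let $\mathcal G$ be all graphs with at most $m_{\rm c}$ edges between the two sets, where $m_{\rm c}\le n_1n_2$. Then
$$\bar\lambda=\frac{m_{\rm c}\,n}{n_1n_2}.\tag{3}$$

- *Non-adjacent subsets.* Split the nodes into $q\ge2$ sets $S_1,\dots,S_q$ of size $p\ge1$ and a set $T$ of size $t\ge1$, and put $s=pq$. Let $\mathcal G$ be all graphs with at most $m$ edges and no edge between two different sets $S_k$. Then
$$\bar\lambda=\min\left\{t,\ \frac{2mt}{2st+(t-1)(t-s)_+}\right\}.\tag{4}$$

- *Ring.* Split the nodes into $q\ge4$ sets $S_1,\dots,S_q$ of size $p$, arranged in a cycle. Let $\mathcal G$ be all graphs with at most $m$ edges, each lying inside a set or joining two consecutive sets. Then
$$\bar\lambda=2\min\{m/n,\ p\}\,\bigl(1-\cos(2\pi/q)\bigr).\tag{5}$$

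Formulas (3) and (4) are those of [4]. That paper gives the right-hand side of (2) as the value of $\bar\lambda$, and gives (5) with $m/n$ in place of the minimum. Both published bounds follow from ours, and we show in §3.1 and §3.4 that they can exceed $\bar\lambda$.

### 1.1. Previous work

In [4], claim (1) is obtained by showing that $\lambda_2$ is concave, choosing a maximizer, and applying Jensen's inequality to its group average. For each family the authors then find the symmetry group, describe the invariant matrices, compute their full spectrum, and optimize over the remaining parameters. For (4) this takes a block diagonalization and a linear program with two cases. We know of no other proof of the values (4) and (5).

Our proof of (1) keeps the group average, which is a standard device [2,4,10], and applies it directly to Rayleigh's inequality. The main saving is in (2)–(5), which we prove without (1) and without the four steps just listed.

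The tools are known. The vector form of Rayleigh's inequality is the embedding lemma of Spielman and Teng [9]. Sun, Boyd, Xiao and Diaconis [11] and Göring, Helmberg and Wappler [6] showed that placing nodes in Euclidean space is dual to maximizing $\lambda_2$ over weightings. For single graphs, the bound $2M/(n-1)$ is due to Fiedler [3], and the cut bound and its test vector are classical; see [8].

The first placement in §3.3, with a separator at the origin and all other nodes on a circle, is that of Barrière, Huemer, Mitsche and Orden [1]. The second puts a clique on a regular simplex and the other nodes in orthogonal directions. Placements of this shape appear as optimal dual solutions in [6] and in Gomyou [5]. The polygon in §3.4 comes from the usual eigenvectors of the cycle, and the upper bound for weighted cycles is stated by Steinerberger and Thomas [10, Corollary 1.5]. Our contribution is to observe that these placements, with the matching weightings below, give all four values exactly.

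## 2. The method

### 2.1. The basic inequality

A *placement* $x$ is a choice of points $x_1,\dots,x_n$ in a Euclidean space. With $\bar x$ denoting their centroid, define

$$Q_w(x)=\sum_{i<j}w_{ij}\|x_i-x_j\|^2,\qquad V(x)=\sum_i\|x_i-\bar x\|^2=\frac1n\sum_{i<j}\|x_i-x_j\|^2 .$$

Both quantities are unchanged by translation, and $V(x)\le\sum_i\|x_i\|^2$. For points on the real line, $Q_w$ is the quadratic form of the Laplacian. The Rayleigh–Ritz theorem [7, §4.2] therefore says that $\lambda_2(w)$ is the largest number for which

$$\lambda_2(w)\,V(x)\le Q_w(x)\tag{6}$$

holds for all real placements. Adding over coordinates shows that (6) holds in every dimension.

A single placement thus bounds $\lambda_2(w)$ from above, and an inequality $Q_w\ge\lambda V$ on real placements shows that $\lambda_2(w)\ge\lambda$. For example, if all weights equal $b$, then $Q_w=nbV$, so $\lambda_2(w)=nb$.

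### 2.2. Symmetry

We now prove (1). The inequality holds because $\mathcal G\subseteq\mathbf{Co}\,\mathcal G$. For the equality, take any $w\in\mathbf{Co}\,\mathcal G$, and let $w^\pi$ be its relabelling by $\pi\in\Gamma$. The average $\bar w$ of the $w^\pi$ is invariant and lies in $\mathbf{Co}\,\mathcal G$. Relabelling does not change $V$, so (6) gives $\lambda_2(w)V\le Q_{w^\pi}$ for every $\pi$. Averaging these inequalities gives $\lambda_2(w)V\le Q_{\bar w}$. Hence $\lambda_2(\bar w)\ge\lambda_2(w)$, and (1) follows.

## 3. Examples

For each family we first insert a placement in (6). The resulting bound holds on all of $\mathbf{Co}\,\mathcal G$, since linear constraints on the members of $\mathcal G$ pass to the hull. This half of the argument is all that is needed to bound $\lambda^\star$.

We then exhibit a weighting in the hull that attains the bound. In §§3.2–3.4, a weighting with values in $[0,1]$ lies in the hull as soon as it vanishes on the forbidden pairs and respects the limit on the number of edges, read as a limit on total weight. This standard fact is proved in the appendix.

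### 3.1. Degree constraints

Place node $i$ at the unit vector $e_i\in\mathbf R^n$. All squared distances are $2$, so $V=n-1$ and $Q_w\le2M$. Thus $\lambda_2(w)\le2M/(n-1)$.

Conversely, the average of all relabellings of a member with $M$ edges has constant weight $M/\binom n2$, so its algebraic connectivity is $2M/(n-1)$. The average degree $2M/n$ of that member is at most the average of its $r$ largest degrees, and hence at most $D_r/r$. This proves (2).

The inequality in (2) can be strict. For $n=3$ and $r=D_r=1$ there is at most one edge, so $\bar\lambda\le1$, while the right-hand side is $3/2$. The computation in [4] is in effect over all weightings with values in $[0,1]$ whose $r$ largest weighted degrees sum to at most $D_r$, where $D_r\le r(n-1)$. On that set the maximum is indeed $nD_r/(r(n-1))$. The same placement gives the upper bound, and the constant weight $D_r/(r(n-1))$ attains it.

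### 3.2. Graphs with a small cut

Place one side of the cut at $0$ and the other at $1$. Then $V=n_1n_2/n$ and $Q_w\le m_{\rm c}$, so $\lambda_2(w)\le m_{\rm c}n/(n_1n_2)$.

The constant weight $b=m_{\rm c}/(n_1n_2)\le1$ puts total weight $m_{\rm c}$ on the cut, and has $\lambda_2=nb$. This proves (3).

### 3.3. Graphs with non-adjacent subsets

Let $S=S_1\cup\dots\cup S_q$, and let

$$z_k=\bigl(\cos(2\pi k/q),\ \sin(2\pi k/q)\bigr),\qquad k=1,\dots,q.$$

These unit vectors sum to zero. We use two placements, both with centroid zero.

First place all of $S_k$ at $z_k$, and all of $T$ at the origin. Then $V=s$, and $Q_w$ is the total weight between $S$ and $T$. This is at most $st$ and at most $m$, so

$$\lambda_2(w)\le t,\qquad 2st\,\lambda_2(w)\le 2mt.\tag{7}$$

Next spread $T$ over a regular simplex orthogonal to the polygon. In $\mathbf R^2\times\mathbf R^T$, with $\mathbf 1$ denoting the all-ones vector, put

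$$x_i=\bigl(\sqrt{t+1}\,z_k,\ 0\bigr)\quad(i\in S_k),\qquad x_j=\bigl(0,\ \sqrt t\,(e_j-\mathbf 1/t)\bigr)\quad(j\in T).$$

The squared norms are $t+1$ on $S$ and $t-1$ on $T$. An allowed pair is at distance $0$ if it lies inside some $S_k$, and at squared distance $2t$ otherwise. Therefore $Q_w\le2mt$, while $V=s(t+1)+t(t-1)=2st+(t-1)(t-s)$. So

$$\bigl(2st+(t-1)(t-s)\bigr)\,\lambda_2(w)\le2mt.\tag{8}$$

Together, (7) and (8) say that $\lambda_2(w)\le\lambda$, where $\lambda$ is the right-hand side of (4).

To attain this bound, give weight $b=\lambda/t$ to each pair between $S$ and $T$, weight $c=\lambda(t-s)_+/t^2$ to each pair inside $T$, and weight zero to all other pairs. Since $\lambda\le t$, both $b$ and $c$ lie in $[0,1]$. The total weight is

$$bst+c\binom t2=\frac{\lambda}{2t}\bigl(2st+(t-1)(t-s)_+\bigr)\le m,$$

so this weighting is in the hull. Take any real placement, and translate it so that $\sum_{j\in T}x_j=0$. Expanding the squares gives

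$$Q_w(x)=bt\sum_{i\in S}x_i^2+(bs+ct)\sum_{j\in T}x_j^2\ \ge\ \lambda\sum_{i=1}^n x_i^2\ \ge\ \lambda V(x),$$

because $bt=\lambda$ and $bs+ct=\lambda\max\{s,t\}/t\ge\lambda$. This proves (4).

Equality of the sizes $|S_k|$ was used only to find unit vectors with $\sum_k|S_k|z_k=0$. Such vectors exist in the plane whenever no $|S_k|$ exceeds half the sum of the sizes [1, Lemma 2.2]. Hence (4), with $s=|S|$, also holds for subsets of unequal sizes, provided that each has at most $s/2$ nodes.

### 3.4. Graphs with a ring structure

Let $F$ be the set of the $qp^2=np$ pairs that join consecutive sets. Every weighting in the hull puts total weight at most $\mu=\min\{m,np\}$ on $F$.

Place all of $S_k$ at $z_k$, as before. Then $V=n$. Pairs inside a set are at distance $0$, and pairs in $F$ are at squared distance $\gamma=2-2\cos(2\pi/q)$. Thus $\lambda_2(w)\le\gamma\mu/n$.

To attain this bound, give weight $b=\mu/(np)\le1$ to each pair in $F$ and zero to the rest. The Laplacian is $b(2pI-A\otimes J)$, where $A$ is the adjacency matrix of the $q$-cycle and $J$ is the $p\times p$ matrix of ones. The eigenvalues of $A$ are $2\cos(2\pi k/q)$ for $k=1,\dots,q$, and those of $J$ are $p,0,\dots,0$. Since $\cos(2\pi/q)\ge0$ for $q\ge4$, the two largest eigenvalues of $A\otimes J$ are $2p$ and $2p\cos(2\pi/q)$. Hence $\lambda_2=bp\gamma=\gamma\mu/n$, which proves (5).

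The value in [4] agrees with (5) exactly when $m\le np$. For $p=2$, $q=4$ and $m=20$ it is $5$, whereas $\bar\lambda=4$. When $q$ is $2$ or $3$, no pair is forbidden, and §3.1 gives $\bar\lambda=2m/(n-1)$ for $m\le\binom n2$.

## 4. Other functions

Ghosh and Boyd point out that (1) extends to any concave function $\phi$ on $\mathbf{Co}\,\mathcal G$ that is unchanged by relabelling. For completeness we recall their argument, which we do not shorten. In the notation of §2.2,

$$\phi(\bar w)\ge\frac1{|\Gamma|}\sum_{\pi\in\Gamma}\phi(w^\pi)=\phi(w).$$

So the supremum of $\phi$ over the hull equals its supremum over the invariant weightings in the hull, and it bounds $\phi$ on $\mathcal G$. Replacing $\phi$ by $-\phi$ gives lower bounds for convex functions, such as the largest Laplacian eigenvalue.

## Appendix

Let $F\subseteq H$ be sets of pairs, and let $m\ge0$ be an integer. Let $\mathcal G$ consist of the graphs with all edges in $H$ and at most $m$ edges in $F$. The families in §§3.2–3.4 have this form. We show that $\mathbf{Co}\,\mathcal G$ is the polytope

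$$K=\Bigl\{w\ \Bigm|\ 0\le w_{ij}\le1,\quad w_{ij}=0\text{ outside }H,\quad \sum_{ij\in F}w_{ij}\le m\Bigr\}.$$

The $0$–$1$ points of $K$ are the members of $\mathcal G$, so it suffices to show that a point of $K$ with a fractional weight is not a vertex. If the fractional pair is outside $F$, or if the total on $F$ is less than $m$, that weight can be moved slightly in both directions within $K$. Otherwise the total on $F$ is the integer $m$, so a second pair in $F$ has fractional weight. A small amount of weight can then be transferred between the two pairs in both directions. In either case the point is not a vertex.
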